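# Sparse Diffusion Adaptation at the Minimax Tracking Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how accurately $N$ nodes can track a drifting $s$-sparse vector of length $M$ from streaming linear measurements. Consider white Gaussian data, noise variance $\sigma^2$, and drift at most $\nu$ per iteration, and let $L=s\log(M/s)$. For $N+\log M\lesssim s\lesssim M$, the minimax mean-square deviation has order $(\nu\sigma^2L/N)^{2/3}+(\nu L/N)^2$, so the logarithm is unavoidable even without noise. For slow drift we find the exact constant. Zero-attracting diffusion LMS cannot reach this limit: for every convex regularizer with bounded subgradients, it has at best $\sqrt{sM}$ in place of $L$. We give a diffusion strategy of LMS complexity that does reach it when the network mixes sufficiently fast relative to the step-size. For this strategy, on any topology, the mean-square law of diffusion LMS holds with $M$ replaced, up to an explicit correction, by the statistical dimension associated with the regularizer. The analysis is non-asymptotic, is uniform in time, and includes the on-line selection of the regularization parameter.

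## I. Introduction

We study a network of $N$ nodes that must follow a time-varying $M\times1$ vector $w_i^o$. At time $i$, node $k$ observes a $1\times M$ regressor $u_{k,i}$ and a noisy measurement $d_k(i)$ of $u_{k,i}w_i^o$. It then exchanges one message with its neighbors and discards the data.

Diffusion LMS [1], [2] is the standard solution. For white regressors and a well-connected network, its steady-state mean-square deviation (MSD) at step-size $\mu$ is approximately

$$\frac{\mu M\sigma^2}{2N-\mu M}.\tag{1}$$

Thus the length $M$ sets both the error and the fastest stable rate of adaptation. When only $s$ entries of $w_i^o$ are nonzero, compressive sensing suggests that $M$ should be replaceable by a multiple of

$$L\triangleq s\log(M/s).$$

With this motivation, Di Lorenzo and Sayed [3] added the subgradient of a sparsity penalty to diffusion LMS, following the zero-attracting filter of [4]. Related strategies appear in [5], [6]. The analysis in [3] gives a condition under which regularization helps. It expresses the gain through limits that are not evaluated, and its rule for the regularization parameter needs a prior bound on the penalty at $w^o$. It leaves open how large the gain is and how large it could be.

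Later work treats parts of this question. Multistage and averaged gradient methods attain compressive-sensing rates for a single learner and a fixed vector [7]–[9]. Network methods attain them on stored data [10]. Asymptotic learning curves are available for Bayesian on-line recovery of a fixed vector with a known prior [11], [12]. Tracking bounds are known when a full set of compressive measurements arrives at each instant [13], and for distributed LMS without a sparsity gain [14]. To our knowledge, neither the limit of sparse tracking nor a constant step-size filter that attains it was known.

This paper makes three contributions.

(a) We give a diffusion strategy for which the law (1) holds with $M$ replaced by a statistical dimension, which is about $2L$ for sparse vectors (Theorems 1 and 2). Its regularization parameter is computed without knowledge of the noise, the signal level, or the topology.

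(b) We show that no convex regularizer with bounded subgradients brings the effective dimension of the strategy in [3] below $\sqrt{sM}/2$ (Theorem 3).

(c) We determine the minimax tracking error over all estimators, including centralized ones with unlimited memory and computation (Theorem 4). The proposed strategy attains its order at every noise level. For slow drift, it attains the exact constant under an energy constraint and is within 0.35 dB of it under a speed constraint.

Section II develops the strategy, Section III analyzes it, and Section IV establishes the limits of tracking. Section V concludes. Proofs are in the appendices.

**Notation:** All data are real and logarithms are natural. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$, and $\rho(\cdot)$ for the spectral radius. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants, and $\sim$ means that a ratio tends to one. Vector inequalities are entrywise. We assume $M\ge2$.

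## II. Sparse Distributed Tracking Over Adaptive Networks

For $i\ge1$ the data satisfy

$$d_k(i)=u_{k,i}w_i^o+v_k(i),\qquad q_i\triangleq w_i^o-w_{i-1}^o,\tag{2}$$

where the trajectory $\{w_i^o\}$ is deterministic and unknown. The combination matrix $A=[a_{l,k}]$ is doubly stochastic, with $a_{l,k}=0$ unless $l$ is in the neighborhood of $k$. We assume $\lambda\triangleq\|A-\mathbf 1\mathbf 1^T/N\|<1$.

The adapt-then-combine (ATC) strategy of [3] is

$$\psi_{k,i}=w_{k,i-1}+\mu\sum_lc_{l,k}u_{l,i}^T[d_l(i)-u_{l,i}w_{k,i-1}]-\mu\phi_{k,i},\qquad w_{k,i}=\sum_la_{l,k}\psi_{l,i}.\tag{3}$$

The attractor is $\phi_{k,i}\in\gamma\,\partial f(w_{k,i-1})$, and $C=[c_{l,k}]$ governs the sharing of data. In (3), one vector both stores the past and predicts the next measurement. Strong shrinkage erases the evidence for a new coefficient, while weak shrinkage feeds the noise of all $M$ entries back into the update.

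### A. Adaptive Diffusion Strategy

We separate the two roles. The nodes diffuse an unregularized vector $z_{k,i}$ and predict with a regularized copy of it. Let $f$ be convex and $\ell_f$-Lipschitz, and let

$$\operatorname{prox}_{\gamma f}(z)=\arg\min_w\{\tfrac12\|w-z\|^2+\gamma f(w)\}.$$

Fix $0<\mu<1$ and put $\beta=1-\mu$.

**ATC proximal diffusion LMS with adaptive regularization.** Initialize $z_{k,0}=w_{k,0}=w_0$ and $p_{k,0}=0$. At time $i$, node $k$ draws a fresh $g_{k,i}\sim\mathcal N(0,I_M)$, forms $e_k(i)=d_k(i)-u_{k,i}w_{k,i-1}$, and computes

$$
\begin{aligned}
&\psi_{k,i}=\beta z_{k,i-1}+\mu[w_{k,i-1}+u_{k,i}^Te_k(i)],\quad \psi'_{k,i}=\beta p_{k,i-1}+\mu g_{k,i}e_k(i)&&\text{(adaptation)}\\
&z_{k,i}=\sum_la_{l,k}\psi_{l,i},\quad p_{k,i}=\sum_la_{l,k}\psi'_{l,i}&&\text{(diffusion)}\\
&\gamma_{k,i}=\|p_{k,i}\|/\sqrt M,\quad w_{k,i}=\operatorname{prox}_{\gamma_{k,i}f}(z_{k,i})&&\text{(regularization)}
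\end{aligned}\tag{4}
$$

The probe $p_{k,i}$ passes artificial regressors through the same errors and links as the true ones. It therefore measures the gradient noise present in $z_{k,i}$. Each iteration needs one message of $2M$ numbers, $O(M)$ operations per neighbor, and one proximal step. For $f=0$, (4) is ordinary ATC diffusion LMS.

Thresholding an accumulated vector is an established idea. It appears in dual averaging and its network version [15], [16], in the locally competitive algorithm [17], in on-line Bregman iterations [18], and in [11]. Thresholds proportional to an estimated noise level are used in message passing [19]. What we add is the probe and the analysis of the resulting closed loop.

### B. Sparse Regularization

The regularizer enters the analysis through

$$\delta(w)\triangleq\mathbb E\operatorname{dist}^2(g,\partial f(w)),\qquad g\sim\mathcal N(0,I_M).\tag{5}$$

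For the best scaling of $f$, this is the standard approximation to the statistical dimension that locates the phase transition of batch recovery [20]. As in proximal denoising [21], we use

$$\|\operatorname{prox}_{\gamma f}(z)-w\|\le\operatorname{dist}(z-w,\gamma\,\partial f(w)).\tag{6}$$

This holds because the proximal map is nonexpansive and sends $w+\gamma\,\partial f(w)$ to $w$.

For sparse vectors we consider

$$f_1(w)=\sqrt{2\log(M/s)}\,\|w\|_1,\qquad f_2(w)=\sum_{j=1}^M\omega_j|w|_{(j)},\quad\omega_j=\sqrt{2\log(eM/j)},\tag{7}$$

where $|w|_{(j)}$ is the $j$th largest magnitude. The proximal step for $f_1$ is soft thresholding and costs $O(M)$. The sorted norm $f_2$ is the penalty of [22], whose adaptivity in batch regression was shown in [23]. Its proximal step costs $O(M\log M)$ and does not use $s$.

**Lemma 1 (Effective dimension).** *Let $w$ be $s$-sparse. For $f_1$, we have $\delta(w)\le2L+2s$ and $\ell_f^2=2M\log(M/s)$. For $f_2$, we have $\delta(w)\le2L+12s$ and $\ell_f^2\le4M$.*

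**Proof.** See Appendix E. ∎

## III. Mean-Square Performance Analysis

We use the a priori error $\tilde w_{k,i}=w_i^o-w_{k,i-1}$, and write ${\rm MSD}_k(i)=m_k(i)^2=\mathbb E\|\tilde w_{k,i}\|^2$.

**Assumption 1 (Independent data).** *All regressors and noise samples are mutually independent and have zero mean. The regressors at node $k$ have covariance $R_k$, possibly singular. The noise at node $k$ has variance $\sigma_k^2\le\sigma^2$.*

**Assumption 2 (Gaussian domination).** *Each regressor can be coupled with some $G\sim\mathcal N(0,I_M)$ so that $u_{k,i}^T=\mathbb E[G\mid u_{k,i}]$.*

Assumption 2 implies $R_k\preceq I$. It holds for Gaussian regressors with $R_k\preceq I$, and for independent symmetric entries $\pm\sqrt{2/\pi}$. By Strassen's theorem it is equivalent to domination by $G$ in the convex order. Every centered 1-sub-Gaussian vector is so dominated by a universal multiple of $G$ [24]. The assumption therefore covers all sub-Gaussian regressors after the data are rescaled.

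Data of age $t\ge0$ from node $l$ reach node $k$ with weight

$$h_{l,k}(t)=\mu\beta^t[A^{t+1}]_{l,k}.$$

Define a matrix $H$, an effective sample size $n$, and an excitation parameter $\chi$ by

$$H_{k,l}=\sum_th_{l,k}(t)^2,\qquad\frac1n=\max_k\sum_lH_{k,l},\qquad\chi^2=\max_k\Big\|\sum_{l,t}h_{l,k}(t)(I-R_l)^2\Big\|.\tag{8}$$

Each column of $A^{t+1}$ has squared norm at most $1/N+\lambda^{2t+2}$, so

$$\frac1n\le\frac{\mu}{(2-\mu)N}+\frac{\mu^2\lambda^2}{1-\lambda^2}.\tag{9}$$

We have $\chi=0$ when all $R_l=I$, and $\chi<1$ whenever $\sum_lR_l\succ0$. No node needs to be able to identify the vector alone.

Finally, let $\delta=\sup_i\delta(w_i^o)$ and

$$\delta_\pm=\big(\sqrt\delta\pm c_0\ell\sqrt{\log M}\big)_+^2,\qquad\ell=1+\ell_f/\sqrt M,\tag{10}$$

where $c_0$ is a sufficiently large universal constant. For $s$-sparse trajectories and either choice in (7), Lemma 1 gives $\delta_+\le(2+o(1))L$ as $M/s\to\infty$ and $s/\log M\to\infty$.

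### A. Convergence and Tracking

**Lemma 2 (Variance relation).** *Under Assumptions 1 and 2, strategy (4) satisfies, for every $k$ and $i\ge0$,*

$$m_k(i+1)\le\|b_{i+1}\|+\chi\Big(\sum h\,m_l(j)^2\Big)^{1/2}+\Big(\delta_+\sum h^2\,[\sigma_l^2+m_l(j)^2]\Big)^{1/2}.\tag{11}$$

*The sums run over all nodes $l$ and $1\le j\le i$, with $h=h_{l,k}(i-j)$. The lag is $b_{i+1}=w_{i+1}^o-\beta^iw_0-\sum h\,w_j^o$.*

**Proof.** See Appendix A. ∎

The difficulty is that the level of the gradient noise depends on past errors, which depend on that same noise. Since $\mu M$ may be large, a bound that holds only with high probability would not control the MSD. Lemma 3 in Appendix A handles this feedback directly in mean square.

**Theorem 1 (Mean-square stability and tracking).** *Let Assumptions 1 and 2 hold, and put $\kappa=\sqrt{\delta_+/n}$. If $\Delta\triangleq1-\chi-\kappa>0$, then for every node and every $i\ge1$,*

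$$\sqrt{{\rm MSD}_k(i)}\le\frac1\Delta\Big[\kappa\sigma+B+2(1-\mu\Delta)^{(i-1)/2}\|w_0^o-w_0\|\Big],\tag{12}$$

*where $B=\sup_i\|\sum_{j=1}^i\beta^{i-j}q_j\|$. In particular, $B\le\nu/\mu$ if all $\|q_j\|\le\nu$.*

**Proof.** See Appendix B. ∎

**Remark 1:** The support may change arbitrarily, and the nonzero entries may be arbitrarily small. Exact sparsity is not needed either. Applying (6) at approximations $w_i'$ gives (12) with $\delta=\sup_i\delta(w_i')$ and with $B$ increased by $2\sup_i\|w_i^o-w_i'\|$.

### B. Steady-State Performance

For white Gaussian regressors, (11) is sharp. Define

$$\Psi(x)=\sum_{r\ge1}(xH)^r\operatorname{col}\{\sigma_1^2,\dots,\sigma_N^2\}\in[0,\infty]^N.$$

**Theorem 2 (Steady-state law).** *Let Assumption 1 hold with $u_{k,i}^T\sim\mathcal N(0,I_M)$, and let $w_i^o=w^o$.*

*(a) If $\delta_+\rho(H)<1$, then $\limsup_i{\rm MSD}_k(i)\le\Psi_k(\delta_+)$. If also $w_0=w^o$, this bound holds at every time.*

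*(b) Let $w_0=w^o$ and multiply the noise by $\epsilon>0$. Then*

$$\liminf_{\epsilon\to0}\ \epsilon^{-2}\sup_i{\rm MSD}_k(i)\ge\Psi_k(\delta_-).$$

**Proof.** See Appendix B. ∎

Up to the correction in (10), the worst-case noise sensitivity is therefore $\Psi(\delta)$, with a phase transition at $\delta\rho(H)=1$. For uniform averaging and equal noise variances,

$$\Psi_k(\delta)=\frac{\delta\sigma^2}{n-\delta},\qquad n=\frac{(2-\mu)N}{\mu}>\delta.\tag{13}$$

For small $\mu$, this is (1) with $\delta$ in place of $M$. It is also the noise-sensitivity formula of the batch LASSO with $n$ stored measurements [19], [25].

**Remark 2:** For these data, the steady-state MSD vector $y$ of unregularized diffusion solves $y=H[M\operatorname{col}\{\sigma_l^2\}+(M+1)y]$, so $y\ge\Psi(M)$. Hence (4) dominates it at every node once $\delta_+<M$.

### C. Comparison with Zero-Attracting Diffusion

From now on we consider *white Gaussian data*: Assumption 1 holds with $u_{k,i}^T\sim\mathcal N(0,I_M)$ and $v_k(i)\sim\mathcal N(0,\sigma^2)$.

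Let $\mathcal E^{\rm za}$ be the supremum of $\limsup_i\max_k{\rm MSD}_k(i)$ for strategy (3), over all $s$-sparse trajectories with $\|q_i\|\le\nu$. The case $\nu=0$ is the worst-case steady-state MSD for a fixed vector.

**Theorem 3 (Square-root barrier).** *Consider (3) with white Gaussian data, $\sigma+\nu>0$, any $\mu>0$, and any doubly stochastic $A$ and $C$.*

*(a) Let $f$ be any convex function with bounded subgradients, and let $\gamma\ge0$. Put $M_s=M/(1+\sqrt{M/s})\ge\sqrt{sM}/2$. Then*

$$\mathcal E^{\rm za}\ge\frac{\mu M_s}{2N}(\sigma^2+\mathcal E^{\rm za}),\qquad\mathcal E^{\rm za}\ge\frac{\nu^2}{\mu^2}.\tag{14}$$

*Consequently, for every choice of $f$, $\gamma$, and $\mu$,*

$$\mathcal E^{\rm za}\ge\max\Big\{\Big(\frac{\nu\sigma^2M_s}{2N}\Big)^{2/3},\ \Big(\frac{\nu M_s}{2N}\Big)^2\Big\}.\tag{15}$$

*(b) Let $\phi_{k,i}$ be any uniformly bounded function of the past such that $[\phi_{k,i}]_j[w_{k,i-1}]_j\ge0$ for every entry $j$. Then $\mathcal E^{\rm za}\ge\nu^2M/N$.*

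*When $\nu>0$, both parts hold for trajectories that start at zero.*

**Proof.** See Appendix C. ∎

Part (a) allows nonseparable penalties tuned to all the problem parameters. Part (b) covers the reweighted attractor of [3] and bounded adaptive choices of $\gamma$. In both cases the error grows polynomially in $M$, even for $s=1$. Part (a) has a static analogue in the slow contraction of the Laplace-prior posterior [26].

## IV. Limits of Tracking Performance

We consider two classes of $s$-sparse trajectories with $w_0^o=0$. The class $\mathcal T_\nu$ has bounded speed, $\|q_i\|\le\nu$. The class $\mathcal T^Q$ has bounded energy, $\sum_i\|q_i\|^2\le Q$. Here $\nu,Q>0$. The minimax error is

$$\mathcal E^\star(\mathcal T)=\inf_{\{\hat w_i\}}\ \sup_{\mathcal T}\ \sup_i\ \mathbb E\|w_i^o-\hat w_i\|^2,$$

where $\hat w_i$ may be any function of all network data before time $i$.

Let $\mathcal E^{\rm diff}(\mathcal T)=\sup_{\mathcal T}\sup_{k,i}{\rm MSD}_k(i)$ for strategy (4), with $w_0=0$ and either regularizer in (7).

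**Theorem 4 (Minimax tracking error).** *Assume white Gaussian data.*

*(a) There are universal constants $c_1,C_1>0$ with the following property. If $C_1(N+\log M)\le s\le M/C_1$, then for all $\sigma\ge0$ and $\nu>0$,*

$$\mathcal E^\star(\mathcal T_\nu)\asymp\Big(\frac{\nu\sigma^2L}{N}\Big)^{2/3}+\Big(\frac{\nu L}{N}\Big)^2.\tag{16}$$

*Strategy (4) attains this order with $\mu=\min\{(\nu^2N/(\sigma^2L))^{1/3},\,c_1N/L\}$, provided $\mu N\le1-\lambda$.*

*(b) Take $\mu=(QN/(2\sigma^2L))^{1/2}$ for $\mathcal T^Q$, and $\mu=(4\nu^2N/(\sigma^2L))^{1/3}$ for $\mathcal T_\nu$. Consider any sequence of problems with*

$$\frac Ms\to\infty,\qquad\frac s{\log M}\to\infty,\qquad\mu\Big(\frac LN+\frac N{1-\lambda}\Big)\to0.$$

*Then, respectively,*

$$\mathcal E^\star(\mathcal T^Q)\sim\mathcal E^{\rm diff}(\mathcal T^Q)\sim\Big(\frac{8Q\sigma^2L}{N}\Big)^{1/2},\tag{17}$$

$$\mathcal E^\star(\mathcal T_\nu)\sim\Big(\frac{6\nu\sigma^2L}{N}\Big)^{2/3},\qquad\limsup\frac{\mathcal E^{\rm diff}(\mathcal T_\nu)}{\mathcal E^\star(\mathcal T_\nu)}\le\Big(\frac98\Big)^{2/3}<1.082.\tag{18}$$

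**Proof.** See Appendix D. ∎

**Remark 3:** A fixed $s$-sparse vector is determined by $2s$ generic noiseless measurements, so exhaustive search removes the logarithm from static recovery. By (16), it cannot remove it from tracking. The proof constructs a drift in which each time scale acts as noise for the next slower one. A condition of the form $s\gtrsim N$ is needed here, since $2s$ noiseless nodes determine the vector at each instant.

**Remark 4:** The constants in (b) arise from matching the averaging window to a least favorable trajectory. This principle comes from optimal recovery in nonparametric estimation [27].

## V. Conclusion

Sparsity reduces the effective dimension of a tracking problem from $M$ to the order of $s\log(M/s)$. Convex zero-attracting strategies cannot go below the order of $\sqrt{sM}$. A diffusion strategy with separate memory and prediction vectors reaches the limit at LMS cost.

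The results assume temporally independent regressors, as in [3]. Attaining the centralized limit uses a mixing condition and a step-size matched to the drift. The universal constants have not been optimized. Shift-structured regressors and on-line selection of the step-size are not treated.

## Appendix A: Proof of Lemma 2

For a random vector $Y$, let $\mathsf D(Y)$ be the relative entropy of its law with respect to the standard Gaussian law. We use two classical facts, in which $g$ is standard Gaussian.

- Talagrand's inequality [28]: $Y$ and $g$ can be coupled so that $\mathbb E\|Y-g\|^2\le2\mathsf D(Y)$.
- Entropy contraction, a form of the Gaussian logarithmic Sobolev inequality [29]: if $g$ is independent of $Y$ and $a\ge1$, then $\mathsf D(a^{-1/2}Y+(1-1/a)^{1/2}g)\le\mathsf D(Y)/a$.

**Lemma 3 (Gaussian sums with feedback).** *Let $\{\mathcal F_j\}$ be a filtration and $m\ge2$. For finitely many $j$, let $c_j$ be a square-integrable $\mathcal F_{j-1}$-measurable scalar. Let $g_j\sim\mathcal N(0,I_m)$ be $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$. Put $V=\sum c_j^2$. If $F\ge0$ is $\ell$-Lipschitz and positively homogeneous of degree one, then*

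$$\Big|\,\big\|F\big(\textstyle\sum c_jg_j\big)\big\|_{\rm rms}-\|F(g)\|_{\rm rms}\sqrt{\mathbb EV}\,\Big|\lesssim\ell\sqrt{\log m}\,\sqrt{\mathbb EV}.$$

**Proof.** Interpolate each $g_j$ by an independent Brownian bridge, and continue with an independent Brownian motion after the last term. This produces a continuous martingale whose quadratic variation is a scalar multiple of $I_m$. After a time change [30, Ch. V], $\sum c_jg_j=W_V$, where $W$ is a Brownian motion in a filtration for which $V$ is a stopping time.

Assume $\mathbb EV>0$. Let $a=1+1/m$, $t_j=a^j$ for $j\in\mathbb Z$, and $Y_j=W_{t_j}/\sqrt{t_j}$. Round $V$ up to the grid to obtain $\hat V$, with $\hat V=0$ when $V=0$. Then

$$V\le\hat V\le aV,\qquad\mathbb E\|W_{\hat V}-W_V\|^2=m\,\mathbb E(\hat V-V)\le\mathbb EV.\tag{19}$$

Put $\pi_j=\Pr(\hat V=t_j)$, $\Pi_j=\Pr(\hat V\ge t_j)$, and $E_j=\Pi_j\mathsf D(Y_j\mid\hat V\ge t_j)$. Since $Y_j$ is standard Gaussian, $E_j\le\Pi_j\log(1/\Pi_j)\le1$.

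Conditioning on a binary event increases average relative entropy by at most the entropy of that event. For an event of probability $x$, this entropy is at most $x\log(e/x)$. Hence

$$\pi_j\mathsf D(Y_j\mid\hat V=t_j)+\Pi_{j+1}\mathsf D(Y_j\mid\hat V>t_j)\le E_j+\pi_j\log(e\Pi_j/\pi_j).$$

The event $\{\hat V>t_j\}$ is known at time $t_j$. Entropy contraction therefore shows that the second term on the left is at least $aE_{j+1}$.

Multiply by $t_j$ and sum over $j$. The terms $t_jE_j-t_{j+1}E_{j+1}$ telescope, and $t_jE_j\to0$ as $j\to-\infty$. Also, $\sum t_j\pi_j=\mathbb E\hat V$ and $\sum t_j\Pi_j=(m+1)\mathbb E\hat V$. Jensen's inequality gives

$$\sum_jt_j\pi_j\,\mathsf D(Y_j\mid\hat V=t_j)\le\mathbb E\hat V\,\log(e(m+1)).$$

Let $Y$ be the mixture of these conditional laws, with weights $t_j\pi_j/\mathbb E\hat V$. By convexity, $\mathsf D(Y)\le\log(e(m+1))$. Homogeneity and Talagrand's inequality give

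$$\|F(W_{\hat V})\|_{\rm rms}=\sqrt{\mathbb E\hat V}\,\|F(Y)\|_{\rm rms},\qquad\big|\|F(Y)\|_{\rm rms}-\|F(g)\|_{\rm rms}\big|\le\ell\sqrt{2\log(e(m+1))}.$$

The claim follows from (19) and $\|F(g)\|_{\rm rms}\le\ell\sqrt m$. ∎

We now prove Lemma 2. Second moments are finite at each time, by induction. Fix $k,i$ and put

$$\Sigma^2=\sum h^2[\sigma_l^2+m_l(j)^2].$$

*Step 1: Decomposition.* Unrolling (4) gives

$$z_{k,i}-w_{i+1}^o=-b_{i+1}-\sum h(I-R_l)\tilde w_{l,j}+\xi,$$

$$\xi=\sum h\,[u_{l,j}^Te_l(j)-R_l\tilde w_{l,j}],\qquad p_{k,i}=\sum h\,g_{l,j}e_l(j).$$

Testing against a unit vector and applying Cauchy–Schwarz shows that

$$\Big\|\sum h(I-R_l)\tilde w_{l,j}\Big\|^2\le\chi^2\sum h\|\tilde w_{l,j}\|^2.$$

Define $F(x,p)=\operatorname{dist}\big(x,\|p\|M^{-1/2}\partial f(w_{i+1}^o)\big)$. This function is positively homogeneous, $\ell$-Lipschitz on $\mathbb R^{2M}$, and convex in $x$. By (6), it suffices to prove $\|F(\xi,p_{k,i})\|_{\rm rms}\le\sqrt{\delta_+}\,\Sigma$.

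Given the regressors, draw the vectors $G_{l,j}$ of Assumption 2 independently. Put $\xi^G=\sum h[G_{l,j}e_l(j)-R_l\tilde w_{l,j}]$. Its conditional mean given all data and probes is $\xi$. By Jensen's inequality, it suffices to bound $F(\xi^G,p_{k,i})$.

*Step 2: Decoupling.* Fix one term, condition on the past, and drop its indices. If $\tilde w=0$, set $e'=e$ and $G'=G$. Otherwise let $J$ be the integer nearest to $\sqrt M\,u\tilde w/\|\tilde w\|$, and set

$$e'=\|\tilde w\|J/\sqrt M+v,\qquad\text{so that}\quad|e-e'|\le\|\tilde w\|/(2\sqrt M).$$

Let $\pi$ be the probability mass function of $J$. Given $J$, the law of $G$ has density at most $1/\pi(J)$ relative to the standard Gaussian. Talagrand's inequality supplies a standard Gaussian $G'$, independent of $(J,v)$, with

$$\mathbb E[\|G-G'\|^2\mid J,v]\le2\log(1/\pi(J)).$$

Assumption 2 gives $\mathbb EJ^4\lesssim M^2$. Moreover,

$$\log(1/\pi(J))=\log(1+J^2)+\log Z,\qquad Z=\frac1{(1+J^2)\pi(J)},\qquad\mathbb EZ\le4.$$

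Thus $\|\log(1/\pi(J))\|_{\rm rms}\lesssim\log M$. By Cauchy–Schwarz,

$$\mathbb E\big[e'^2\|G-G'\|^2\big]\lesssim(\sigma_l^2+\|\tilde w\|^2)\log M.$$

With $g$ the probe vector of this term, let

$$r=\big(eG-e'G'-R_l\tilde w,\ (e-e')g\big).$$

It has conditional mean zero and conditional second moment $\lesssim(\sigma_l^2+\|\tilde w\|^2)\log M$. Orthogonality of martingale differences now gives

$$(\xi^G,p_{k,i})=\sum he'\,(G',g)+\sum hr,\qquad\Big\|\sum hr\Big\|_{\rm rms}\lesssim\sqrt{\log M}\,\Sigma.$$

*Step 3: Application of Lemma 3.* Order the terms by time and then by node. Within each term, reveal $e'$ before the remaining variables. Lemma 3 applies with $m=2M$ and $V=\sum h^2e'^2$. We have

$$\sqrt{\mathbb EV}\le\big(1+\tfrac1{2\sqrt M}\big)\Sigma,$$

and $\sqrt{\mathbb EV}\ge(1-\frac1{2\sqrt M})\Sigma$ if all $R_l=I$.

For independent standard Gaussians $g,g'\in\mathbb R^M$, the bound $\mathbb E(\|g'\|-\sqrt M)^2\le2$ shows that $\|F(g,g')\|_{\rm rms}$ is within $\sqrt2\,\ell$ of $\sqrt{\delta(w_{i+1}^o)}$. It is also at most $\ell\sqrt{2M}$. Combining these estimates proves the required upper bound for a universal $c_0$, and hence (11).

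If the regressors are standard Gaussian and the target is fixed, we may take $\xi^G=\xi$. Steps 2 and 3 are two-sided, so in that case

$$\sqrt{\delta_-}\,\Sigma\le\|F(\xi,p_{k,i})\|_{\rm rms}\le\sqrt{\delta_+}\,\Sigma.\tag{20}$$

The argument did not use the exponential form of the weights. When $w_0=0$, it applies to any deterministic $h_{l,k}(t)\ge0$ of total mass one, with $z_{k,i}$ and $p_{k,i}$ defined as the corresponding weighted sums. ∎

## Appendix B: Proofs of Theorems 1 and 2

*Theorem 1.* The lag satisfies $b_{i+1}=\beta b_i+q_{i+1}$ and $b_1=w_0^o-w_0+q_1$. Hence

$$\|b_i\|\le B+\beta^{i-1}\|w_0^o-w_0\|.$$

Put $\varrho=\sqrt{1-\mu\Delta}\ge\beta$. Then

$$\sum_t\mu\beta^t\varrho^{-2(t+1)}=\frac1{1-\Delta},\qquad\sum_{l,t}h_{l,k}(t)^2\varrho^{-2(t+1)}\le\frac1{n(1-\Delta)}.\tag{21}$$

For the second bound, note that $\sum_lh_{l,k}(t)^2/(\mu\beta^t)$ is nonincreasing in $t$, because $\|A\|=1$. The bound then follows from Chebyshev's sum inequality with probability weights $\mu\beta^t$.

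Let $\alpha=(B+\kappa\sigma)/\Delta$ and $\alpha'=2\|w_0^o-w_0\|/\Delta$. Suppose $m_l(j)\le\alpha+\alpha'\varrho^{j-1}$ for all $l$ and $1\le j\le i$. Then (11), (21), and Minkowski's inequality give

$$m_k(i+1)\le B+\kappa\sigma+(1-\Delta)\alpha+\Big(\frac\Delta2+\sqrt{1-\Delta}\Big)\alpha'\varrho^i\le\alpha+\alpha'\varrho^i.$$

Induction proves (12). ∎

*Theorem 2(a).* Here $\chi=0$ and $\|b_i\|$ decreases to zero. Write $y(i)=\operatorname{col}\{m_k(i)^2\}$, $\varsigma=\operatorname{col}\{\sigma_k^2\}$, and $[H(t)]_{k,l}=h_{l,k}(t)^2$. For $\eta>0$ and $x=(1+\eta)\delta_+$, (11) implies

$$y(i+1)\le(1+1/\eta)\|b_{i+1}\|^2\mathbf 1+x\sum_{t<i}H(t)[\varsigma+y(i-t)].$$

Choose $\eta$ so that $x\rho(H)<1$. By induction,

$$y(i)\le(I-xH)^{-1}\big[xH\varsigma+(1+1/\eta)\|b_1\|^2\mathbf 1\big].$$

Thus $\bar y=\limsup y(i)$ is finite and satisfies $\bar y\le xH(\varsigma+\bar y)$. This gives $\bar y\le\Psi(x)$, and we let $\eta\to0$. If $w_0=w^o$, then $b_1=0$ and the last display gives the bound at every time.

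*Theorem 2(b).* The variables $(z_{k,i}-w^o)/\epsilon$, $(w_{k,i}-w^o)/\epsilon$, and $p_{k,i}/\epsilon$ obey (4) with target zero, the original noise, and regularizer

$$f_\epsilon(x)=[f(w^o+\epsilon x)-f(w^o)]/\epsilon.$$

These functions are $\ell_f$-Lipschitz and converge locally uniformly to the support function $f_0$ of $\partial f(w^o)$. At each fixed time, the scaled variables therefore converge almost surely to those of the strategy with regularizer $f_0$.

For $f_0$, Moreau's decomposition gives equality in (6) at $w=0$. By (20), the limiting strategy satisfies

$$y(i+1)\ge\delta_-\sum_{t<i}H(t)[\varsigma+y(i-t)].$$

Thus $\underline y=\liminf y(i)$ obeys $\underline y\ge\delta_-H(\varsigma+\underline y)$. Iterating gives $\underline y\ge\Psi(\delta_-)$. Fatou's lemma at each fixed time completes the proof. ∎

## Appendix C: Proof of Theorem 3

Assume $\mathcal E^{\rm za}<\infty$. Take $w_i^o=(a+\nu i)\theta$, where $\theta$ is an $s$-sparse unit vector. Let $x_i$ and $\bar\phi_i$ be the network averages of $\tilde w_{k,i}$ and $\phi_{k,i}$. Double stochasticity gives

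$$x_{i+1}=(1-\mu)x_i+\mu\bar\phi_i+\nu\theta-\mu\zeta_i,\tag{22}$$

$$\zeta_i=\frac1N\sum_l\big[u_{l,i}^T(u_{l,i}\hat x_l+v_l(i))-\hat x_l\big],\qquad\hat x_l=\sum_kc_{l,k}\tilde w_{k,i}.$$

Given the past, the summands are independent and centered, with second moments $M\sigma^2+(M+1)\|\hat x_l\|^2$. The $\hat x_l$ average to $x_i$, so

$$\mathbb E\|\zeta_i\|^2\ge\frac MN(\sigma^2+\mathbb E\|x_i\|^2).\tag{23}$$

The sequence $\mathbb E\|x_i\|^2$ is bounded. Take time averages along a subsequence on which its average converges to some $P\le\mathcal E^{\rm za}$.

*Part (a).* Absorb $\gamma$ into $f$, and let $K$ be the closed convex hull of all its subgradients. Choose $\theta$ among $s$-sparse unit vectors to maximize $b=\max_{\phi\in K}\theta^T\phi$. Then $b\ge0$, and any $s$ entries of any $\phi\in K$ have energy at most $b^2$. Therefore

$$\|\bar\phi_i\|\le b\sqrt{M/s}.\tag{24}$$

The subgradient inequality gives $[f(t\theta)-f(0)]/t\to b$ as $t\to\infty$. For $\phi\in\partial f(t\theta-x)$, it also gives

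$$t\,\theta^T\phi\ge f(t\theta)-f(0)-2\ell_f\|x\|.$$

Hence $\liminf_i\mathbb E\,\theta^T\bar\phi_i\ge b-\eta_a$, where $0\le\eta_a\to0$ as $a\to\infty$. If $\nu>0$, we can take $a=\eta_a=0$.

Project (22) on $\theta$, take expectations, and average over time. This yields

$$\sqrt P\ge\nu/\mu+b-\eta_a.\tag{25}$$

Next take squared norms in (22), use $\|x+y\|^2\ge\|x\|^2+2x^Ty$ on its conditional mean, and average. By (23)–(25),

$$\frac{\mu M}{2N}(\sigma^2+P)\le P+\Big(\frac\nu\mu+b\sqrt{M/s}\Big)\sqrt P\le P+\sqrt{M/s}\,(\sqrt P+\eta_a)\sqrt P.$$

If $\nu=0$, let $a\to\infty$ along a sequence on which $P$ converges. In either case we obtain $P\le\mathcal E^{\rm za}$ with

$$P\ge\frac{\mu M_s}{2N}(\sigma^2+P),\qquad P\ge\frac{\nu^2}{\mu^2}.$$

Since $\sigma+\nu>0$, these force $\mu M_s\le2N$, and (14) follows. They also give $\sqrt P\ge\nu M_s/(2N)$ and $P^{3/2}\ge\nu\sigma^2M_s/(2N)$, which is (15).

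*Part (b).* We may assume $\nu>0$. Take $a=0$ and let $\theta$ be the first coordinate vector. Then $\theta^T\phi_{k,i}\ge0$ unless $\|\tilde w_{k,i}\|\ge\nu i$, an event whose probability tends to zero. Since the attractor is bounded, averaging (22) gives $\sqrt P\ge\nu/\mu$.

By (22) and (23), we also have $P\ge\mu^2MP/N$. Thus $\mu^2\le N/M$ and $P\ge\nu^2M/N$. ∎

## Appendix D: Proof of Theorem 4

### A. Upper Bounds

Here $\chi=0$ and $w_0=w_0^o$, so (12) bounds the root MSD by $(B+\kappa\sigma)/(1-\kappa)$.

In part (a), Lemma 1 gives $\delta_+\lesssim L$, and (9) gives $1/n\le2\mu/N$. For small $c_1$ we have $\kappa\le1/2$. The root MSD is then $\lesssim\nu/\mu+\sigma\sqrt{\mu L/N}$, which yields the order in (16). A centralized estimator can use $A=\mathbf 1\mathbf 1^T/N$, for which $1/n\le\mu/N$ always holds. This proves the upper bound on $\mathcal E^\star$ without a mixing condition.

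In part (b), $\kappa^2\le(1+o(1))\mu L/N\to0$. For $\mathcal T^Q$, Cauchy–Schwarz gives $B^2\le Q/(\mu(2-\mu))$. For $\mathcal T_\nu$, we have $B\le\nu/\mu$. Substituting the stated step-sizes gives

$$\mathcal E^{\rm diff}(\mathcal T^Q)\le(1+o(1))\frac{2Q}\mu,\qquad\mathcal E^{\rm diff}(\mathcal T_\nu)\le(1+o(1))\Big(\frac{27\nu\sigma^2L}{4N}\Big)^{2/3},$$

where $2Q/\mu=(8Q\sigma^2L/N)^{1/2}$.

For the constant in (18), use the centralized triangular window

$$h_{l,k}(t)=\frac{2(T-t)_+}{NT(T+1)},\qquad T\sim\Big(\frac{6\sigma^2L}{N\nu^2}\Big)^{1/3}\to\infty.$$

Its lag is at most $\nu(T+2)/3$, and $1/n\le4/(3NT)$. Thus $\kappa\to0$ and $\kappa\sigma\le(2/3+o(1))\nu T$. Induction in (11), which holds for these weights, bounds the root MSD by $(1+o(1))\nu T$.

### B. Lower Bounds in Part (b)

Form $s$ disjoint groups of $m=\lfloor M/s\rfloor$ coordinates. A *random codeword* on $s'$ groups has one entry $1/\sqrt{s'}$ in each group, at independent uniform positions.

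Let $w_i^o=a_i\theta$ up to time $T$, and constant afterwards, where $\theta$ is a random codeword on all $s$ groups. Put $c_i=a_i/(\sigma\sqrt s)$ and fix $\eta\in(0,1)$. Suppose

$$c_i^2\le1,\qquad S\triangleq N\sum_{i<T}c_i^2\le2(1-\eta)\log(M/s).\tag{26}$$

Reveal the positions in all groups but one, subtract their contribution, and let $J$ be the remaining position. Let $\Lambda_j$ be the likelihood ratio of $J=j$ against pure noise. The variable $\log\Lambda_J$ is a sum of independent terms $c_i^2X^2/2+c_iXX'$, with $X,X'$ independent standard Gaussians. It has mean $S/2$ and variance at most $2S$.

A change of measure shows that every guess $\hat J$ satisfies

$$\Pr(\hat J=J)\le\Pr(\log\Lambda_J>t)+e^t/m.$$

For $t=(1-\eta/2)\log(M/s)$, both terms tend to zero. The sum of the squared posterior probabilities of $J$ is at most their maximum, so its expectation also tends to zero. Summing over groups shows that the Bayes error for $w_T^o$ is at least $(1-o(1))a_T^2$.

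For $\mathcal T_\nu$, take

$$a_i=\nu i,\qquad T=\big\lfloor(6(1-\eta)\sigma^2L/(N\nu^2))^{1/3}\big\rfloor.$$

For $\mathcal T^Q$, take $T$ so large that $\beta^T\to0$, and

$$a_i=a(\beta^{T-i}-\beta^T),\qquad a^2=(1-\eta)(2-\mu)Q/\mu.$$

In the second case the drift energy is at most $a^2\mu/(2-\mu)\le Q$, and $\sum_{i<T}a_i^2\le a^2/(\mu(2-\mu))$. Both choices satisfy the bound on $S$ in (26). Both have $a_T^2\lesssim\sigma^2\mu L/N=o(\sigma^2)$, so eventually $c_i^2\le1$. Letting $\eta\to0$ completes the proof of (17) and (18).

### C. Lower Bound in Part (a)

Take $C_1$ large, so that $m\ge16$. A codeword within distance less than one of a given codeword agrees with it in more than half the groups. Hence a random codeword on $s'$ groups satisfies

$$\Pr(\|\theta-\theta'\|<1)\le2^{s'}m^{-s'/2}\le m^{-s'/4}\tag{27}$$

for every fixed codeword $\theta'$. The same bound holds for the mass of any open ball of radius $1/2$. Fano's inequality then gives, for any estimator,

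$$\Pr(\|\hat\theta-\theta\|<1/2)\le\frac{I(\theta;\text{data})+\log2}{(s'/4)\log m}.\tag{28}$$

*Step 1: A drift with several time scales.* Let $T$ be the power of two with $L/(2000N)<T\le L/(1000N)$. Put

$$T_r=4^{-r}T,\qquad\nu_r=2^{-r}\nu/4,\qquad s_r=\lfloor2^{-r}s/4\rfloor.$$

Let $K\ge1$ be the smallest integer with $NT_K\le s/8$. Since $s\ge C_1N$, we have $T_K\ge2$. For $1\le r<K$, we have $4^r<8NT/s\le\log M$. Since $s\ge C_1\log M$, it follows that

$$s_r\ge2^{-r}s/8,\qquad(s_r/4)\log m\ge2^{-r}L/64\qquad(0\le r<K).\tag{29}$$

The trajectory is a sum of layers $r=0,\dots,K$ on disjoint coordinates. Layer $r$ divides $\{1,\dots,T\}$ into consecutive intervals of length $T_r$. At the $j$th instant of an interval, it equals

$$\nu_r\min(j,\,T_r+1-j)\,\theta,$$

with a fresh independent $\theta$ for each interval. For $r<K$, $\theta$ is a random codeword on $s_r$ groups. For $r=K$, it is uniform in the unit ball of $\lfloor s/2\rfloor$ fixed coordinates. The trajectory is constant after time $T$.

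This trajectory is $s$-sparse, has increments at most $\sum_r2\nu_r\le\nu$, and has norm at most $\nu T$.

*Step 2: Two independent trajectories stay apart.* Let $D_i^{(r)}$ be the difference of two independent copies of the sum of layers $r,\dots,K$. Define

$$Z_r=\mathbb E\prod_i\|D_i^{(r)}\|^{-N},$$

where the product is over one interval of layer $r$. Put $\alpha_r=\nu_rT_r/(2e)=8^{-r}\alpha_0$. The product of the amplitudes of layer $r$ over an interval is $\nu_r^{T_r}((T_r/2)!)^2\ge\alpha_r^{T_r}$. We claim that

$$Z_r\le(2/\alpha_r)^{NT_r}.\tag{30}$$

For $r=K$, comparing volumes gives $\Pr(\|\theta-\theta'\|\le t)\le t^{\lfloor s/2\rfloor}$. Since $NT_K\le s/8$, this implies $\mathbb E\|\theta-\theta'\|^{-NT_K}\le2$, and (30) holds.

For $r<K$, keep only layer $r$ when its two codewords are at distance at least one. Otherwise discard layer $r$, which leaves four independent subintervals. By (27) and downward induction,

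$$Z_r\le\alpha_r^{-NT_r}+m^{-s_r/4}Z_{r+1}^4\le\alpha_r^{-NT_r}\big(1+m^{-s_r/4}16^{NT_r}\big)\le2\alpha_r^{-NT_r}.$$

The last step uses (29) and $NT_r\le4^{-r}L/1000$. This proves (30).

*Step 3: The slowest layer cannot be identified.* Let $\theta_0$ be the codeword of layer zero, and let $(U,d)$ be all data up to time $T$. First suppose $0<\sigma\le\nu T$. With $\mathsf h$ denoting differential entropy,

$$\mathsf h(d\mid U)\le\tfrac{NT}2\log(4\pi e\,\nu^2T^2).$$

Write the conditional density $p(d\mid U,\theta_0)$ as an average over an independent copy of the faster layers. Jensen's inequality and Gaussian integration give

$$
\begin{aligned}
-\mathsf h(d\mid U,\theta_0)&\le\log\mathbb E\,p(d\mid U,\theta_0)\\
&=\log\mathbb E\prod_{i=1}^T\big[2\pi(\|D_i^{(1)}\|^2+2\sigma^2)\big]^{-N/2}\le-\tfrac{NT}2\log2\pi+4\log Z_1.
\end{aligned}
$$

Using (30) and $\alpha_0=\nu T/(8e)$, we obtain

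$$I(\theta_0;U,d)\le NT\log(128e\sqrt{2e})\le7NT\le0.007L.$$

This bound extends to larger $\sigma$ by data processing, and to $\sigma=0$ by lower semicontinuity of mutual information.

By (29), the right side of (28) is at most $1/2$ for large $C_1$. At time $T/2$, layer zero equals $(\nu T/8)\theta_0$ on its own coordinates. Therefore

$$\mathcal E^\star(\mathcal T_\nu)\ge\tfrac18(\nu T/8)^2\gtrsim(\nu L/N)^2.$$

*Step 4: The noise term.* Let $T^*=(\sigma^2L/(2N\nu^2))^{1/3}$. If $T^*<2$, the first term of (16) is at most a constant times the second, and we are done.

Otherwise use layer zero alone, with $T$ a power of two in $(T^*/2,T^*]$. Then

$$I(\theta_0;U,d)\le\frac N{2\sigma^2}\sum_{i\le T}\|w_i^o\|^2\le\frac{N\nu^2T^3}{128\sigma^2}\le\frac L{256}.$$

By (28), $\mathcal E^\star(\mathcal T_\nu)\gtrsim\nu^2T^2\gtrsim(\nu\sigma^2L/N)^{2/3}$. ∎

## Appendix E: Proof of Lemma 1

Choose a set of $s$ coordinates that contains the support of $w$.

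For $f_1$, put $\omega=\sqrt{2\log(M/s)}$, so that $\ell_f=\omega\sqrt M$. Each coordinate in the set contributes at most $1+\omega^2$ to $\delta(w)$. Each other coordinate contributes $\mathbb E(|g_j|-\omega)_+^2\le e^{-\omega^2/2}=s/M$. Thus $\delta(w)\le2L+2s$.

For $f_2$, the inequality $s!\ge(s/e)^s$ gives $\sum_{j\le s}\omega_j^2\le2L+4s$. The case $s=M$ gives $\ell_f^2\le4M$.

Assign $\pm\omega_1,\dots,\pm\omega_s$ to the chosen coordinates, following the signs and order of $w$. Any completion whose $j$th largest remaining magnitude is at most $\omega_{s+j}$ is a subgradient. With $|g|_{(j)}$ denoting the order statistics outside the set,

$$\delta(w)\le2L+5s+\sum_j\mathbb E(|g|_{(j)}-\omega_{s+j})_+^2.$$

A union bound gives

$$\Pr(|g|_{(j)}>\omega_j+t)\le(eM/j)^je^{-j(\omega_j+t)^2/2}\le e^{-\sqrt2jt},$$

so $\sum_j\mathbb E(|g|_{(j)}-\omega_j)_+^2\le\pi^2/6$. Also,

$$\sum_j(\omega_j-\omega_{s+j})^2\le\frac12\sum_j\log^2(1+s/j)\le\frac s2\int_0^\infty\log^2(1+1/x)\,dx=\frac{\pi^2s}6.$$

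By Minkowski's inequality, the remaining sum in the bound on $\delta(w)$ is at most $\frac{\pi^2}6(1+\sqrt s)^2\le7s$. ∎
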